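# Which Odd Analytic Filters Have an Integrating Factor After Frobenius Normalization? A Short Proof in Dimension at Least Three

Claude

*Autonomous unpublished manuscript*

## Abstract

A Frobenius-normalized spectral update sends a positive spectrum $s\in\mathbb R^d$ to $q_i(s)=h(s_i/\|s\|_2)$. A recent rigidity theorem says that $q$ has a positive $C^1$ integrating factor precisely when $h(t)=at+ct^{2k+1}$, provided $h$ is odd and real analytic with $d\ge4$, or an odd polynomial with $d\ge3$. We give a shorter proof of the whole theorem, including its exclusion of norm subgradients for positive non-binomial filters. After the linear term of $h$ is removed, integrability forces symmetries of a single elasticity function. For $d\ge4$ that function is constant, and for $d=3$ two reflections show that it has no poles. Two supplements, which the main proof does not use, extend the theorem to odd analytic filters in dimension three and shorten the companion classification of homogeneous normalizers for $C^1$ filters with a first fold and finitely many critical points, in dimension at least two.

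## 1 Introduction

Take a gradient matrix $G=U\operatorname{diag}(\sigma)V^\top$. Optimizers of Muon type (Jordan et al., 2024) divide it by its Frobenius norm and apply an odd polynomial $h$, which gives the direction

$$
U\operatorname{diag}\big(h(\sigma_i/\|\sigma\|_2)\big)V^\top. \tag{1}
$$

A positive scalar in front of (1) can be absorbed into the step size. Reading (1) as steepest descent therefore raises a question about directions:

> *For which filters is some positive multiple of the update a gradient?*

The main theorem of Anonymous (2026), called *the source* below, is its Theorem 9. It answers that only the binomials $at+ct^{2k+1}$ qualify, among odd analytic filters for $d\ge4$ and among odd polynomials for $d\ge3$.

The source derives an identity in three variables $u,v,w$ and treats its two cases by different methods. We start from the same identity and use one observation for both cases. Once the linear term of $h$ is subtracted, special values of $w$ collapse the identity to $E(u)=E(v)$, where $E$ is an elasticity. Table 1 lists what this replaces. Section 4 contains the complete proof.

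Table 1: **Two routes to the rigidity theorem.** Both use the same three-point identity and the same potential for binomials.

| case | source, Appendix D | Section 4 |
|---|---|---|
| analytic, $d\ge4$ | collinearity; a differential equation with two unknown constants; comparison of Taylor coefficients | let $w\downarrow0$ |
| polynomial, $d=3$ | division of a trivariate determinant; extraction of its top homogeneous part; classification of generalized Vandermonde determinants divisible by $u+v+w$; separate exclusion of the exponents $(1,3)$ | take $w=0$, then take $w$ to be a multiple root |
| norm subgradients | regularity of the multiplier and the norm raised in four stages | one two-sided inequality |

## 2 The Field and Its Elasticity

Let $h$ be odd and real analytic on $(-1,1)$. On $\Omega_d=(0,\infty)^d$ write

$$
r=\|s\|_2,\qquad x=s/r,\qquad q_i(s)=h(x_i).
$$

An *integrating factor* is a positive $b\in C^1(\Omega_d)$ such that $bq=\nabla V$ for some $V\in C^2(\Omega_d)$. We ask for no convexity or homogeneity. The filter is *binomial* if $h(t)=at+ct^{2k+1}$ on $(-1,1)$ for an integer $k\ge1$ and real $a,c$, possibly zero.

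With $a=h'(0)$, define $P$ and $R$ by

$$
h(t)=t\big(a+P(t^2)\big),\qquad R(y)=yP'(y). \tag{2}
$$

Both are analytic on $[0,1)$ and vanish at $0$. The filter is binomial exactly when $P=cy^k$. If $P\not\equiv0$, its *elasticity* is

$$
E(y)=\frac{R(y)}{P(y)}=\frac{yP'(y)}{P(y)}.
$$

This function is regular at $0$, where its value is the order of vanishing of $P$. For a polynomial $P$, the poles of $E$ are exactly the nonzero complex roots of $P$. A root $\rho$ of multiplicity $m$ gives the residue $m\rho$.

## 3 Related Work

**Earlier proofs.** The only earlier proofs we know are in the source. It gives the argument summarized in Table 1, and a longer one for polynomials through the cubic-containment lemma of Elekes & Szabó (2024). The substitution $y=t^2$, the identity (3), and the potential for binomials come from the source and are rederived here. So do the two ingredients of our norm argument: the normalized field $q/\langle q,s\rangle$, which the source uses for differentiable norms, and the standard squeeze between two subgradient inequalities. The main new step is the reflection argument.

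**Determinantal functional equations.** Braden & Byatt-Smith (1999) solve the analogue of (3) with $P'$ in place of $yP'$. When one of their three unknown functions is constant, they translate it to zero and obtain a $2\times2$ determinant (their Lemma 3). This is the closest precedent for (4). Appendix A follows their general strategy of turning a functional equation into a differential equation. Its second-order expansion is in the spirit of the Reiss relation and the converse of Abel's theorem (see Pereira & Pirio, 2011). None of these results is invoked.

**Classical tools.** The condition $q\cdot\operatorname{curl}q=0$ and the characterization of powers by constant elasticity are classical. Appendix B uses Young's inequality, von Neumann's trace inequality, and a scaling argument of Kushnir & Krishnamoorthy (2024). It also repeats the first-hitting argument of the source's Lemma 4. The source notes the link with Young–Fenchel duality after its own proof, in its equation (75).

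## 4 Directional Rigidity: Two Reflections Suffice

**Theorem 1** (Rigidity; Theorem 9 of the source). *Let $h$ be odd and real analytic on $(-1,1)$ with $d\ge4$, or an odd polynomial with $d\ge3$.*

*(a) The field $q$ has an integrating factor if and only if $h$ is binomial.*

*(b) Suppose $h>0$ on $(0,1)$ and its Taylor series has at least two nonlinear terms. Then no norm $N$ and no function $b:\Omega_d\to(0,\infty)$, however irregular, satisfy $b(s)q(s)\in\partial N(s)$ throughout $\Omega_d$.*

*Proof.* If $h=at+ct^{2k+1}$, then $r^{2k+1}q$ is the gradient of $\big(ar^{2k+2}+c\sum_is_i^{2k+2}\big)/(2k+2)$. For the converse, assume $bq=\nabla V$ and $P\not\equiv0$.

**The three-point identity.** Work in the first three coordinates, holding the others fixed. From $0=\operatorname{curl}(bq)=b\operatorname{curl}q+\nabla b\times q$ we get $q\cdot\operatorname{curl}q=0$. Since $\partial_jq_i=-x_ix_jh'(x_i)/r$ for $i\ne j$, this reads

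$$
\sum_{\text{cyclic}}\frac{h(x_1)}{x_1}\big(h'(x_2)-h'(x_3)\big)=0 .
$$

Insert $h(t)/t=a+P(t^2)$ and $h'(t)=a+P(t^2)+2R(t^2)$. With $(u,v,w)=(x_1^2,x_2^2,x_3^2)$, cyclic cancellation leaves

$$
P(u)\big[R(v)-R(w)\big]+P(v)\big[R(w)-R(u)\big]+P(w)\big[R(u)-R(v)\big]=0. \tag{3}
$$

This holds for all positive $u,v,w$ with $u+v+w<1$ if $d\ge4$, and with $u+v+w=1$ if $d=3$. Whenever $P(w)=R(w)=0$, it collapses to

$$
P(u)R(v)=P(v)R(u),\qquad\text{that is,}\qquad E(u)=E(v). \tag{4}
$$

**Dimension at least four.** Let $w\downarrow0$. Then (4) holds for all small $u,v>0$, so near $0$ the elasticity equals the positive integer $k=E(0)$. Hence $P=cy^k$ near $0$, and on $[0,1)$ by analyticity.

**Dimension three.** Now $P$ is a polynomial, so (3) extends from the open triangle to all complex triples with $u+v+w=1$. By (4), we have the identity of rational functions

$$
E(z)=E(1-w-z)\qquad\text{if } w=0 \text{ or } w \text{ is a multiple root of } P. \tag{5}
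$$

Suppose $P$ has a root $\rho\ne0$, of multiplicity $m$. Taking $w=0$ shows that $\rho'=1-\rho$ is also a pole of $E$, hence a nonzero root of some multiplicity $m'$. A reflection reverses the sign of a residue, so

$$
m\rho+m'\rho'=0,\qquad\text{whereas}\qquad \rho+\rho'=1.
$$

Thus one of the two roots is multiple, say $\rho$. Taking $w=\rho$ in (5) gives $E(z)=E(\rho'-z)$. This is impossible, because $E$ is regular at $0$ and has a pole at $\rho'$. So $P$ has no nonzero root, and $P=cy^k$. This proves (a).

**Norm subgradients.** Suppose $bq\in\partial N$. Then $\langle b(s)q(s),t\rangle\le N(t)$, with equality at $t=s$. The smooth positive field $\beta(s)=q(s)/\langle q(s),s\rangle$ therefore satisfies $\langle\beta(s),t\rangle\le N(t)/N(s)$. Using this also with $s,t\in\Omega_d$ exchanged gives

$$
\log\langle\beta(s),t\rangle\;\le\;\log N(t)-\log N(s)\;\le\;-\log\langle\beta(t),s\rangle .
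$$

Since $\langle\beta(s),s\rangle\equiv1$, both outer terms equal $\langle\beta(s),t-s\rangle+O(\|t-s\|^2)$ as $t\to s$. Hence $\nabla\log N=\beta$, and $1/\langle q,s\rangle$ is an integrating factor. By (a), $h$ has at most one nonlinear term. This proves (b). ∎

**Remark 2** (One reflection is not enough). For $P=y(y-2)(y+1)^2$, the elasticity $E=4+6/\big((y-2)(y+1)\big)$ is invariant under $y\mapsto1-y$. The second reflection, supplied by the double root $-1$, excludes this polynomial.

## 5 Implications and Extensions

The source's obstruction for Newton–Schulz iterations follows without computing Taylor coefficients.

**Corollary 3** (Newton–Schulz depth). *Let $d\ge3$, $g(t)=(3t-t^3)/2$, and $f(t)=(15t-10t^3+3t^5)/8$. If $h=g^{\circ L}$ with $L\ge2$, or $h=f^{\circ L}$ with $L\ge1$, then $q$ has no integrating factor, and no positive rescaling of $q$ selects subgradients of a norm.*

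*Proof.* Both maps fix $0$ and $1$, with $g'=\frac32(1-t^2)$ and $f'=\frac{15}8(1-t^2)^2$. So $h>0$ on $(0,1)$, and the chain rule gives $h'(1)=h''(1)=0$. The only binomial with $h'(1)=h''(1)=0$ is zero. Apply Theorem 1. ∎

The source leaves analytic filters in dimension three unresolved. Appendix A settles this case by expanding (3) two orders further at $w=0$.

**Theorem 4** (Analytic filters in dimension three). *Both conclusions of Theorem 1 hold for $d=3$ and every odd real-analytic $h$ on $(-1,1)$.*

The source's second classification allows the normalizer to vary but permits no multiplier. For a filter with $h(0)=0$ and a positive permutation-invariant function $\alpha$ on $[0,\infty)^d\setminus\{0\}$, put

$$
Q_\alpha(G)=U\operatorname{diag}\big(h(\sigma_i/\alpha(\sigma))\big)V^\top,\qquad Q_\alpha(0)=0,
$$

on real matrices of a fixed shape with $d$ singular values.

**Theorem 5** (Convex normalizers). *Let $d\ge2$. Let $h\in C^1([0,\infty))$ have $h(0)=0$, $h'>0$ near zero, $h'<0$ somewhere, and finitely many critical points. Set $\zeta=\inf\{t>0:h'(t)<0\}$ and $\Phi(t)=\int_0^tuh'(u)\,du$.*

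*(a) For $0<C\le\Phi(\zeta)$ and nonzero $s\in[0,\infty)^d$, exactly one $\alpha_C(s)>0$ satisfies*

$$
\sum_i\Phi\big(s_i/\alpha_C(s)\big)=C,\qquad \max_i s_i/\alpha_C(s)\le\zeta,
$$

*and the inequality is strict on $\Omega_d$. The function $\alpha_C$ is continuous. Moreover, $\Psi_C(G)=\langle G,Q_{\alpha_C}(G)\rangle_F$ is a unitarily invariant norm, and $Q_{\alpha_C}(G)\in\partial\Psi_C(G)$ for every $G$.*

*(b) Let $\alpha$ be positive, continuous, permutation invariant, and one-homogeneous on $[0,\infty)^d\setminus\{0\}$. If $Q_\alpha$ selects subgradients of a finite convex function, then $\alpha=\alpha_C$ for exactly one $C\in(0,\Phi(\zeta)]$.*

This contains Theorem 6 of the source, whose symmetric gauge is the restriction of $\Psi_C$ to diagonal matrices. The source also assumes a locally Lipschitz normalizer and strict extrema at the critical points. Appendix B needs neither assumption. It replaces Rademacher differentiation, the implicit function theorem, and the Hessian computation by one inequality.

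## 6 Limitations

All statements concern exact arithmetic without a stabilizing constant, and none concerns training performance. The source gives counterexamples to binomial rigidity for $d=2$ and for merely smooth filters, so Theorems 1 and 4 cannot be extended in those directions. Its conditioning frontier, approximation bounds, and numerical certificates are not revisited here.

## 7 Conclusion

For odd analytic filters in dimension at least three, an integrating factor exists exactly when $P$ is zero or has constant elasticity. In the cases covered by the source, one or two substitutions into the three-point identity prove this.

## A Complete proof for analytic filters in dimension three

*Proof of Theorem 4.* The potential for binomials, the derivation of (3), and the deduction of (b) from (a) never used polynomiality. It therefore suffices to show that an analytic $P$ satisfying (3) on the positive triangle $u+v+w=1$ is a polynomial.

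We may assume that $P\not\equiv0$ and that $E$ is nonconstant, since otherwise $P=cy^k$. Put

$$
e=E-1,\qquad A=1/P,\qquad P(w)=p_1w+p_2w^2+O(w^3).
$$

The functions $e$ and $A$ are meromorphic near $1/2$. Also $R-P=eP$ and $(R-P)(w)=p_2w^2+O(w^3)$.

**Three even functions.** Identity (3) says that the points $(P,R-P)$ at $u,v,w$ are collinear. So the slope

$$
\frac{(R-P)(y)-(R-P)(w)}{P(y)-P(w)}
=e+p_1eA\,w+\big[p_1^2eA^2+p_2(e-1)A\big]w^2+O(w^3),
$$

with $e,A$ evaluated at $y$, takes the same value at the two points $y=\frac12\pm\xi-\frac w2$. Here $\xi\ne0$ is small and fixed, and $w\downarrow0$, so the denominators do not vanish. Comparing powers of $w$ shows that

$$
e,\qquad p_1eA-\tfrac12e',\qquad p_1^2eA^2+p_2(e-1)A-\tfrac12p_1(eA)'+\tfrac18e'', \tag{6}
$$

evaluated at $y=\frac12+\xi$, are even in $\xi$.

Regard $e$ and $A$ as functions of $\xi$, and write $A=S+T$ with $S$ even and $T$ odd. The second function in (6) gives $e'=2p_1eT$. Thus $p_1\ne0$. Since (3) is homogeneous in $P$, we rescale so that $p_1=1$. Then

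$$
T=e'/(2e). \tag{7}
$$

The third function gives $2eST+p_2(e-1)T-\frac12(eS)'=0$. By (7), this is $(S/e)'=p_2(e-1)e'/e^3$. Hence, for a constant $K_1$,

$$
eS=K_1e^2-p_2e+p_2/2. \tag{8}
$$

**The solution is rational.** The definitions give $(yA)'=-eA$. The odd part of this equation is $(S/2+\xi T)'=-eT=-e'/2$, so $S+2\xi T+e$ is a constant $K_2$. Multiplying by $e$ and using (7) yields

$$
\xi e'=K_2e-e^2-eS .
$$

By (8), the right side is a polynomial in $e$ of degree at most two.

Let $F=e$ if $e$ has a pole at $\xi=0$, and let $F=1/(e-e|_{\xi=0})$ otherwise. Then $F$ has a pole at $0$, and $\xi F'$ is again a polynomial in $F$ of degree at most two. The quadratic coefficient vanishes, because $\xi F'$ and $F$ have the same pole order. So $\xi F'=\lambda F+\mu$ for constants $\lambda,\mu$.

The Laurent coefficients of $F$ now satisfy $(n-\lambda)F_n=0$ for $n\ne0$. Thus $F$ has at most two terms, and $e$ is rational. By (7) and (8), $P=1/(S+T)$ is rational near $1/2$, and hence on $[0,1)$ by analyticity.

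**There are no poles.** Identity (3) now holds between rational functions on the complex plane $u+v+w=1$, and $w=0$ gives $E(z)=E(1-z)$. Suppose $P$ has a pole $\rho$ of order $m$. Then $\rho\notin[0,1)$, and in particular $R$ has a pole of order $m+1$ there.

Fix a generic $u$, divide (3) by $R(w)$, and let $w\to\rho$. This gives $P(u)=P(1-\rho-u)$. Since $0$ is a simple zero of $P$, so is $1-\rho$. The residues of $E$ at $\rho$ and $1-\rho$ are therefore $-m\rho$ and $1-\rho$. They sum to zero by reflection, so $\rho=1/(m+1)\in(0,1)$, a contradiction. Hence $P$ is a polynomial. ∎

## B Complete proof of the normalizer classification

*Proof of Theorem 5.* On $[0,\zeta]$, the derivative $h'$ is nonnegative with finitely many zeros, so $h$ and $\Phi$ increase strictly. Write $M(x)=\sum_i\Phi(x_i)$ and apply $h$ coordinatewise. For $x,y\in[0,\zeta]^d$ we have the following form of Young's inequality:

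$$
M(x)-M(y)\le\langle x,h(x)-h(y)\rangle . \tag{9}
$$

Indeed, the right side minus the left equals $\sum_i\int_{y_i}^{x_i}(x_i-u)h'(u)\,du\ge0$.

**Each level gives a norm.** Along any ray from the origin inside the cube $[0,\zeta]^d$, the function $M$ increases strictly from $0$ to at least $\Phi(\zeta)$. For a ray in $\Omega_d$ the final value exceeds $\Phi(\zeta)$, since $d\ge2$. This gives existence, uniqueness, and strictness. Radial projection from the compact level set $\{x\in[0,\zeta]^d:M(x)=C\}$ to the unit simplex is a continuous bijection. It is therefore a homeomorphism, and $\alpha_C$ is continuous.

Let $G,Z\ne0$ have decreasingly ordered singular values which, after division by $\alpha_C$, equal $x$ and $y$. Then $M(x)=M(y)$, and $Q_{\alpha_C}(Z)$ has ordered singular values $h(y)$. Von Neumann's inequality $\langle X,Y\rangle_F\le\langle\sigma(X),\sigma(Y)\rangle$ and (9) give

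$$
\langle G,Q_{\alpha_C}(Z)\rangle_F\le\langle\sigma(G),h(y)\rangle\le\langle\sigma(G),h(x)\rangle=\Psi_C(G).
$$

Thus $\Psi_C(G)=\max_Z\langle G,Q_{\alpha_C}(Z)\rangle_F$, with the maximum attained at $Z=G$. This also holds at $G=0$. So $\Psi_C$ is convex and positively homogeneous, with subgradient $Q_{\alpha_C}(G)$. It depends only on singular values and is positive off zero, so it is a unitarily invariant norm.

**Convexity confines the coordinates.** Assume the hypotheses of (b), and now write $q(s)=h(s/\alpha(s))$. Monotonicity of subgradients on diagonal matrices gives

$$
\langle s-t,q(s)-q(t)\rangle\ge0\qquad(s,t\in\Omega_d). \tag{10}
$$

Fix $s\in\Omega_d$. Let $z(\tau)$ be the $i$th normalized coordinate when $s_i$ is replaced by $\tau\in[0,s_i]$. Since $d\ge2$, the function $z$ is continuous with $z(0)=0$. By (10), $h\circ z$ is nondecreasing. If $0<u<v\le z(s_i)$, then $z$ takes the value $u$ before it first reaches $v$, so $h(u)\le h(v)$. Hence $s_i/\alpha(s)=z(s_i)\le\zeta$.

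**Convexity fixes the level.** The field $q$ is zero-homogeneous. Replacing $s$ by $\varepsilon s$ in (10) and letting $\varepsilon\downarrow0$ gives $\langle t,q(s)-q(t)\rangle\le0$. For $W(s)=M(s/\alpha(s))$, inequality (9) then yields

$$
\alpha(s)\big(W(s)-W(t)\big)\le\langle s,q(s)-q(t)\rangle\le\langle s-t,q(s)-q(t)\rangle .
$$

The same bound holds with $s$ and $t$ exchanged. Since $q$ and $\alpha$ are continuous and $\alpha>0$, we get $|W(t)-W(s)|=o(\|t-s\|)$ as $t\to s$. So $W$ has zero derivative everywhere and equals a constant $C>0$ on $\Omega_d$.

Letting $s\to e_1=(1,0,\dots,0)$ shows that $C=\Phi(1/\alpha(e_1))\le\Phi(\zeta)$. Uniqueness in (a) gives $\alpha=\alpha_C$ on $\Omega_d$, and continuity extends this to the boundary. The level is unique because $C=W(s)$ is determined by $\alpha$. ∎
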